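\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Oracle Complexity of Nonsmooth Convex Losses\\ with the SCAD Penalty}
\author{Claude}
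\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonsmooth convex loss with the SCAD penalty is a basic instance of composite optimization with a nonconvex regularizer. Proximal subgradient methods find an $\eps$-stationary point of such a problem with $\mathcal O(\eps^{-4})$ subgradients, a rate that is optimal for general weakly convex functions. We determine how far it can be improved for SCAD, in unrestricted dimension and starting from the origin. Let the loss be $L$-Lipschitz, let $\kappa$ be the penalty weight, and let $\Delta$ bound the initial gap. Up to factors polylogarithmic in $L/\eps$, the optimal number of exact subgradient queries is
\[
\frac{\Delta}{\eps^2}\,\min\Big\{\frac{L^2}{\eps^2},\ \frac{L\Delta}{\kappa^2\eps}\Big\},
\]
provided that $\Delta\le L^2$ and that $\Delta$ exceeds $\max\{\kappa^2,\eps L\}$ by a polylogarithmic factor. In this range the exponent drops from four to three once $\eps<\kappa^2L/\Delta$. If the loss itself can decrease by at most $\Lambda\ge L^2$, a third term $\Lambda/\kappa^2$, with exponent two, enters the minimum. The lower bound holds for all randomized algorithms. The improved upper bounds are attained by a deterministic method, and they count queries rather than running time.
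\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the regularized learning problem
\begin{align}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+r(x),\qquad r(x):=\sum_{i=1}^d p(x_i),
\end{align}
where $f$ is a convex, possibly nonsmooth loss and $p$ is the SCAD penalty of \citet{fan2001}. Given a weight $\kappa>0$ and a shape parameter $a>2$, this is the continuous even function with
\begin{align*}
p(0)=0,\qquad p'(t)=\min\{\kappa,\ \rho\,(a\kappa-t)_+\}\quad(t>0),\qquad \rho:=\frac1{a-1}.
\end{align*}
The penalty has a kink at zero, is a concave quadratic on $[\kappa,a\kappa]$, and is constant beyond $a\kappa$. The function $r+\frac\rho2\|\cdot\|^2$ is convex.

\citet{jiang2026} analyze Bregman proximal subgradient and model-based methods that keep a nonconvex regularizer inside the subproblem. They prove an $\mathcal O(\eps^{-4})$ complexity, and they present \eqref{eq:problem}, with the Euclidean distance generating function, as a representative example of their setting. In this geometry their symmetrized Bregman measure, which comes from \citet{zhang2018}, takes the following form.

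\begin{definition}[Stationarity Measure]\label{def:stat}
Let $\lambda:=1/(4\rho)$ and $\hat x:=\argmin_y\{F(y)+\frac1{2\lambda}\|y-x\|^2\}$. Put $S(x):=\|x-\hat x\|^2/\lambda^2$. The point $x$ is $\eps$-stationary if $S(x)\le\eps^2$.
\end{definition}

For general Lipschitz weakly convex functions, \citet{li2026} show that $\eps^{-4}$ queries are necessary. Their theorem does not settle the complexity of \eqref{eq:problem}, in which the unknown part is convex and all of the nonconvexity belongs to one known separable function. We ask whether $\eps^{-4}$ is the right rate for this example. The answer is governed by the number of coordinates that a Lipschitz loss can pull away from zero before a stationary point is reached.

\subsection{Contributions}

Let $f$ be convex and $L$-Lipschitz, with $F(0)-\inf F\le\Delta$ and $f(0)-\inf f\le\Lambda$. We allow $\Lambda=\infty$, in which case these are the hypotheses of \citet{jiang2026} for \eqref{eq:problem} started at the origin. Write
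\begin{align}\label{eq:s}
\ell:=\log\Big(e+\frac L\eps\Big),\qquad
s:=\min\Big\{\frac{L^2}{\eps^2},\ \frac{L\Delta}{\kappa^2\eps},\ \frac{\Lambda}{\kappa^2}\Big\}.
\end{align}
For $C_0\ell^2\max\{\kappa^2,\eps L\}\le\Delta\le L^2\le\Lambda$, with $C_0$ depending only on $a$, we prove that the dimension-free complexity is $s\Delta/\eps^2$ up to a factor $\mathcal O(\ell^3)$ in each direction.

\begin{itemize}
\item We give a deterministic working-set method whose query count matches the second and third terms of \eqref{eq:s} (Theorem~\ref{thm:upper}). For fixed $\kappa\le L$ and $\Delta\le L^2$ it uses $\widetilde{\mathcal O}(\eps^{-3})$ queries, and $\widetilde{\mathcal O}(\eps^{-2})$ if $\Lambda$ is also fixed and finite. No smoothness or restricted strong convexity is assumed.

\item Our main result is a matching lower bound for all randomized algorithms, in all three regimes and throughout the stated range (Theorem~\ref{thm:lower}). In this range, the rate of \citet{jiang2026} is therefore optimal up to logarithms when the first term of \eqref{eq:s} is the smallest. Otherwise it can be improved by the factor $L^2/(s\eps^2)$ and no further, again up to logarithms.

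\item The lower bound combines two constructions. The first chains about $\Delta/\eps^2$ hard convex problems that all reuse one block of coordinates. The second is a convex Lipschitz loss that switches this block on. It refunds the penalty almost exactly and creates no stationary point along the way.
\end{itemize}

\subsection{Literature Review and Related Work}

\paragraph{Weakly convex minimization.}
The $\mathcal O(\eps^{-4})$ rate in the Euclidean setting is due to \citet{davis2019} and \citet{grimmer2019}. The lower bound of \citet{li2026} generalizes the zero-chain technique used by \citet{carmon2020}. It was extended to parallel algorithms and large gaps by \citet{liu2026} and \citet{liuwu2026}. These bounds lose no logarithms, and they allow an oracle that returns the whole subdifferential, whereas ours returns one subgradient. However, their instances spend fresh dimensions on every stage and are then rotated, and neither step is compatible with a fixed sparsity penalty. Like \citet{liuwu2026}, we take a maximum of shifted branches and add terms that let old branches keep decreasing. For smooth nonconvex functions, \citet{zhou2026} prove an $\Omega(\eps^{-2})$ bound in fixed dimension.

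\paragraph{Sparse optimization.}
Fast convergence with folded concave penalties is known under restricted strong convexity and smoothness of the loss \citep{wang2014,loh2015}. For black-box nonsmooth convex functions, \citet{bullins2026} show that the rate over an $\ell_1$-ball is $\widetilde{\mathcal O}(1/T)$ rather than $\mathcal O(1/\sqrt T)$. Our inner solver combines the working-set principle \citep{clarkson1995,johnson2018} with the center-of-gravity method \citep{nemirovski1983}. The use of a log-concave prior and of a Gaussian margin argument is borrowed from learning theory \citep{gilad2004,langford2002}.

\paragraph{Ingredients of the hard instance.}
Each stage of our chain is the classical $\ell_\infty$ sign-guessing problem \citep{nemirovski1983,braun2017}. The activation function is modeled on the sequence norm of \citet{garling1968}, which maximizes a weighted sum over increasing subsequences of coordinates.

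\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\one$ is the all-ones vector. Positive and negative parts $u_+,u_-\ge0$ are taken coordinatewise. For an index set $\cA$, the vector $x_{\cA}$ agrees with $x$ on $\cA$ and vanishes elsewhere. The one-sided directional derivative is $F'(x;e)$. The shape parameter $a$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line.

\section{Working-Set Proximal Method}\label{sec:upper}

A proximal point method needs $\mathcal O(\Delta/\eps^2)$ steps, and the subgradient method solves each step with $\mathcal O(L^2/\eps^2)$ queries. We show that the kink of the penalty lets us replace the second factor, up to logarithms, by $L^2/\kappa^2$ plus the number of large coordinates of the current iterate.

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{asp:class}
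The function $f:\R^d\to\R$ is convex and $L$-Lipschitz. It satisfies $F(0)-\inf F\le\Delta$ and $f(0)-\inf f\le\Lambda$, where $\Lambda\in(0,\infty]$.
\end{assumption}

For a nonnegative loss one may take $\Lambda=f(0)$. We write $B:=\min\{\Lambda,\,L\Delta/\eps\}$, so that $s=\min\{L^2/\eps^2,\,B/\kappa^2\}$.

\begin{definition}[Oracle Complexity]\label{def:comp}
An oracle for $f$ is a measurable map that sends $x$ to $f(x)$ and one element of $\partial f(x)$. An algorithm knows $d,a,\kappa,L,\Delta,\Lambda,\eps$. It may randomize, query arbitrary points, and compute without restriction between queries. We let $\Comp(\eps)$ be the least $n$ for which some algorithm making at most $n$ queries returns $x$ with $\E[S(x)]\le\eps^2$, for every $d$, every $f$ satisfying Assumption~\ref{asp:class}, and every oracle for $f$.
\end{definition}

\subsection{Algorithm WSP}\label{sec:alg}

We first describe a solver for $\Phi=f+\psi$, where $\psi(y)=\sum_i\psi_i(y_i)$ is known, real-valued and strongly convex. Let $y^*$ minimize $\Phi$. The solver receives a tolerance $\delta$, numbers $\kappa_0,R>0$, a set $\cA_0$, and a point $x^\circ$ supported on $\cA_0$, such that
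\begin{align}\label{eq:sharp}
\|y^*-x^\circ\|\le R,\qquad \psi_i(t)\ge\psi_i(0)+\kappa_0|t|\quad\text{for all }i\notin\cA_0,\ t\in\R.
\end{align}
It uses the function $\Psi(z):=\min_y\{\psi(y)+L\|z-y\|\}$, which is convex, $L$-Lipschitz, and at most $\psi$.

The solver works in rounds, starting from $\cA=\cA_0$ and $M=R$. A round with $n$ queries sets
\[
\gamma:=\frac{\kappa_0M}4,\qquad \sigma:=\frac{\gamma}{L\sqrt{8\log(2n)}},\qquad
Y:=\{y:\|y-x^\circ\|\le R,\ \|y_{\cA^c}\|\le M\}.
\]
Let $\nu$ be the Gaussian measure with mean $x^\circ$ and independent coordinates, whose standard deviations are $R+\sigma$ on $\cA$ and $\sigma$ off $\cA$. With $\cP_0=\R^d$, the round proceeds as follows.
\begin{enumerate}[label=(\arabic*)]
\item For $j=1,\dots,n$, let $z_j$ be the centroid of $\nu$ restricted to $\cP_{j-1}$, and let $y_j$ attain the minimum defining $\Psi(z_j)$. Query $y_j$, and let $h_j\le f$ be the resulting linearization. Choose $v_j\in\partial(h_j+\Psi)(z_j)$ and put $\cP_j:=\cP_{j-1}\cap\{y:\langle v_j,y-z_j\rangle\le0\}$.
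\item Choose a convex combination $h$ of $h_1,\dots,h_n$ that maximizes $\min_Y(h+\psi)$. Add to $\cA$ every index $i$ with $|(\nabla h)_i|>\kappa_0/2$, and halve $M$.
\end{enumerate}
After the first round with $\gamma\le\delta$, the solver returns the queried point with the least value of $\Phi$. The number $n$ is specified in \eqref{eq:n}. Algorithm~\ref{alg:wsp} calls this solver at each proximal step.

\begin{algorithm}[ht]
\caption{Working-Set Proximal (WSP) method}\label{alg:wsp}
Set $x^0=0$, $\delta=\eps^2/(32\rho)$, $\kappa_0=\kappa/2$ and $R=\sqrt{2B}+L/\rho$\;
\For{$k=0,1,\dots$}{
Set $\psi=r+2\rho\|\cdot-x^k\|^2$, $\cA_0=\{i:|x^k_i|>\kappa/8\}$ and $x^\circ=x^k_{\cA_0}$\;
Let $x^{k+1}$ be the output of the solver for $\Phi_k=f+\psi$\;
\lIf{$F(x^k)-\Phi_k(x^{k+1})\le\delta$}{\Return $x^k$}
}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asp:class} holds, that $\eps\le\kappa\le L$, and that $\eps^2\le\Delta\le L^2$. Then Algorithm~\ref{alg:wsp} returns an $\eps$-stationary point after at most
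\[
C\,\ell^3\,\frac{\Delta}{\eps^2}\cdot\frac{L^2+B}{\kappa^2}
\]
queries.
\end{theorem}

The theorem rests on the following lemma, in which the dimension does not appear and the accuracy enters only through a logarithm. Both results are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:inner}
Let $f$ be convex and $L$-Lipschitz. Suppose that \eqref{eq:sharp} holds, that $\kappa_0\le L$, and that $0<\delta\le\kappa_0R$. Put $\ell_1:=\log\big(e(1+|\cA_0|)LR/\delta\big)$, and in each round take
\begin{align}\label{eq:n}
n=\big\lceil C_1\ell_1(|\cA|+L^2/\kappa_0^2)\big\rceil,
\end{align}
where $C_1$ is a sufficiently large absolute constant. Then the solver returns $y$ with $\Phi(y)\le\Phi(y^*)+\delta$ after at most $C\ell_1^3(|\cA_0|+L^2/\kappa_0^2)$ queries.
\end{lemma}

\section{Matching Lower Bound}\label{sec:lower}

To match Theorem~\ref{thm:upper}, we must force about $\Delta/\eps^2$ stages of about $s$ queries each. There are two obstacles. First, only about $B/\kappa^2$ coordinates can become large, so the stages have to share them. Second, switching these coordinates on raises $r$ by about $B$, which may be far larger than $\Delta$. The convex loss must refund this amount with total error at most $\Delta$. It must also keep the kink of the penalty from trapping a point at which only some of the coordinates are on.

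\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{asp:range}
The parameters satisfy $C_0\ell^2\max\{\kappa^2,\eps L\}\le\Delta\le L^2\le\Lambda\le\infty$, where $C_0$ is a sufficiently large constant depending only on $a$.
\end{assumption}

The construction uses a small constant $\varsigma>0$, which depends only on $a$ and is chosen before $C_0$. Let $K$ be the largest integer with $T:=4^K\le\varsigma^2\Delta/(\eps^2\ell^2)$, and put
\begin{align}
N&:=\Big\lfloor\frac{\varsigma\Delta}{\kappa^2\ell}\Big\rfloor,&
m&:=\Big\lfloor\frac{\varsigma L^2}{\kappa^2\ell}\Big\rfloor,&
D&:=\Big\lfloor\frac{\varsigma\min\{\Lambda,\varsigma L\Delta/\eps\}}{\kappa^2\ell}\Big\rfloor,\nonumber\\
N_0&:=\min\Big\{D,\Big\lfloor\frac{\varsigma L^2}{\eps^2\ell}\Big\rfloor\Big\},&
\eta&:=\frac{\eps\ell}{\varsigma L},&
\theta&:=\frac{2048\,\eps\sqrt K}{\rho}.\label{eq:params}
\end{align}
Assumption~\ref{asp:range} gives $L\ge C_0\ell^2\eps$. Hence, for $C_0$ large in terms of $\varsigma$,
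\begin{align}\label{eq:sizes}
5\le K\le2\ell,\qquad m\le D\le \frac{2L}{\eps}\,m,\qquad \min\{N,m,N_0\}\ge100\ell,\qquad \eta\le\frac18.
\end{align}

\subsection{The Hard Instance}

\paragraph{The chain function.}
The \emph{nodes} are the pairs $v=(k,j)$ with $0\le k\le K$ and $1\le j\le4^{K-k}$. Such a node has level $k_v=k$ and deadline $\tau_v=j4^k$. For $k<K$ its parent is $(k+1,\lceil j/4\rceil)$, and the root is $o=(K,1)$. For each $1\le j\le T/512$ we attach a \emph{gate} as a child of $(0,512j)$. It has deadline $512j-1$ and, by convention, level $0$. Nodes and gates are called \emph{vertices}. We write $u\succeq v$ if $u$ is $v$ or an ancestor of $v$. Then
\begin{align}\label{eq:deadline}
0\le\tau_u-\tau_v\le4^{k_u}\qquad\text{whenever }u\succeq v.
\end{align}

The variable $\xi=(y,z)$ is divided into blocks $\xi_R$, called \emph{registers}. The vector $y$ consists of $512$ registers of dimension $N$ for each level. The node $(k,j)$ uses register number $j\bmod512$ of level $k$. All gates use the single register $z\in\R^{N_0}$. We write $R(v)$ for the register of $v$.

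Each vertex has a hidden sign vector $\sigma_v$, of the dimension of its register. The center of $v$, the norm on its register $R$, and two constants are given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & center $\bar\xi_v$ & norm $|\cdot|_R$ & $A_R=|\bar\xi_v|_R$ & shift $b_v$\\\hline
node of level $k$ & $2^{k+4}\sigma_v/\sqrt N$ & $2^{k-3}\|\cdot\|$ & $2\cdot4^k$ & $6\cdot4^k$\\
gate & $8\sigma_v/\sqrt{N_0}$ & $\sqrt{N_0}\,\|\cdot\|_\infty$ & $8$ & $8$
\end{tabular}
\end{center}
The values of $|\cdot|_R$ and $A_R$ in the first row apply to all registers of level $k$. Put $E_R:=(|\xi_R|_R-2A_R)_+$. The \emph{well} of a node $u$ is
\[
W_u(\xi):=\big(2^{k_u+3}-\|\xi_{R(u)}-\bar\xi_u\|\big)_+^2,
\]
and $W_u:=0$ for a gate. Define $G:=\max_vG_v$, where
\begin{align}\label{eq:piece}
G_v(\xi):=|\xi_{R(v)}-\bar\xi_v|_{R(v)}+\sum_{R\ne R(v)}E_R-\sum_{u\succeq v}W_u(\xi)-b_v-\tau_v.
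\end{align}
The well of a node lowers the branches of all its descendants. It thus records that a whole block of stages is finished, after which their registers can be overwritten.

The \emph{reply} of $G$ at $\xi$ consists of $G(\xi)$ and one vector. To form this vector, take the first maximizing vertex in a fixed order and add up the gradients of the terms in \eqref{eq:piece}, using least-norm subgradients at kinks. There is one exception. For a gate term $\sqrt{N_0}\|z-\bar\xi_v\|_\infty$ with $z\ne\bar\xi_v$, list the coordinates by decreasing $|z_i|$, breaking ties by index, and use the subgradient supported on the first maximizing coordinate.

\paragraph{The activation function.}
Let $\tilde p(t):=(1-\eta)\,p(a\kappa t)/(a\kappa^2)$. Its derivative equals $1-\eta$ on $(0,1/a]$ and vanishes on $[1,\infty)$. Define
\[
\varphi(t):=\tilde p(1)-\tilde p(t)+\eta(2-t)_+\quad(t\ge0),\qquad \varphi(t):=\varphi(0)-t\quad(t<0).
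\]
This function is convex and nonincreasing, and it is positive exactly when $t<2$. Moreover $\varphi_0:=\varphi(0)$ lies in $[\frac12,1]$, and $\varphi(t)=\varphi_0-t$ for $t\le1/a$.

Put $w_k:=\min\{1,\sqrt{2m/k}\}$ and $m_0:=\lceil32a^2m\rceil$. A \emph{configuration} is a pair of disjoint sets $Q,J\subseteq\{1,\dots,D\}$ with $|Q|\le m_0$. If $J=\{i_1<\dots<i_n\}$, we say that $i_k$ occupies \emph{slot} $k$. For $u\in\R^D$, define
\begin{align}
V_{Q,J}(u)&:=\sum_{i\in Q}\varphi(u_i)+\sum_{k=1}^{n}(\varphi_0-w_ku_{i_k}),\nonumber\\
g(u)&:=\max_{Q,J}V_{Q,J}(u)+\eta\sqrt m\,\|(2\cdot\one-u)_+\|+\sqrt m\,\|u_-\|.\label{eq:g}
\end{align}
The weights are assigned by position rather than by size. This concentrates the pull of $g$ on the first few coordinates that are not yet on, where it can overcome the kink. We also write
\[
\widetilde F(u):=g(u)+\sum_{i=1}^D\tilde p(u_i),\qquad H:=2\sqrt{D/m}.
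\]

\paragraph{The loss.}
Split $x=(x',x'')$ with $x'\in\R^{512(K+1)N}$ and $x''\in\R^D$. Set
\[
y:=x'-\tfrac{(a+1)\kappa}2\,\one,\qquad u:=\frac{x''}{a\kappa},\qquad
z:=\Big(x''_i-2a\kappa H-\frac{8\theta}{\sqrt{N_0}}\Big)_{i\le N_0}.
\]
The node registers are thus centered in the concave part of the penalty, and the gate register in its constant part. Let $\chi$ be the $C^1$ function that equals $\rho t^2/2$ for $0\le t\le3\kappa\sqrt N/\rho$ and is affine afterwards. The hard loss is
\begin{align}\label{eq:f}
f(x):=\frac{\rho\theta^2}2\,G\Big(\frac y\theta,\frac z\theta\Big)
+\sum_{R}\Big(\chi(\|y_R\|)-\frac\kappa2\langle\one,y_R\rangle\Big)
+\frac{a\kappa^2}{1-\eta}\,g(u),
\end{align}
where the sum runs over the registers of $y$.

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{asp:range} holds. For every randomized algorithm that makes at most $c\,\ell^{-3}s\Delta/\eps^2$ queries, there are a loss $f$ satisfying Assumption~\ref{asp:class} and an oracle for $f$ on which the output $x$ has $\E[S(x)]\ge8\eps^2$.
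\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumption~\ref{asp:range},
\[
c\,\ell^{-3}\,\frac{s\Delta}{\eps^2}\ \le\ \Comp(\eps)\ \le\ C\,\ell^{3}\,\frac{s\Delta}{\eps^2}.
\]
\end{corollary}

\begin{remark}
Take $L=\Delta=1$, so that Assumption~\ref{asp:range} requires $\kappa\le c/\ell$ and $\eps\le c/\ell^2$. Up to logarithms, the complexity is $\min\{\eps^{-4},\kappa^{-2}\eps^{-3}\}$ for $\Lambda=\infty$ and $\min\{\eps^{-4},\kappa^{-2}\eps^{-2}\}$ for $\Lambda=1$. For a fixed $\kappa$, the lower bound covers accuracies down to $e^{-c/\kappa}$, but not the limit $\eps\to0$. Choosing $\kappa=c/\ell$ shows that the exponents $3$ and $2$ cannot be lowered in any bound that is polynomial in $1/\kappa$.
\end{remark}

The proof uses three lemmas, stated under Assumption~\ref{asp:range}. The first says that $G$ has a descent direction until the center of the root is reached.

\begin{lemma}\label{lem:chain}
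For every choice of signs, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $G\ge-71T$, $G(0)\le0$, and $|G(y,z)-G(y',z')|\le C\sqrt T\|y-y'\|+\sqrt{N_0}\|z-z'\|_\infty$.
\item If $e\ge0$ is supported on coordinates of $z$ with $z_i<-8/\sqrt{N_0}$, then $G'(\xi;e)\le0$.
\item If $\xi_{R(o)}\ne\bar\xi_o$, there is a direction $e$ with $\|e\|\le32\sqrt K$ and $G'(\xi;e)\le-1/8$. Each nonzero block $e_R$ is a positive multiple of $\bar\xi_v-\xi_R$ for some vertex $v$ with $R(v)=R$.
\end{enumerate}
\end{lemma}

The second says that this center is hard to find.

\begin{lemma}\label{lem:hide}
Let all signs be independent and uniform. Suppose that an algorithm generates $n_*:=(T/512)\lfloor N_0/4\rfloor$ points, each determined by an independent random seed and the replies of $G$ at the earlier points. With probability at least $1/2$, the well $W_o$ vanishes at all of them.
\end{lemma}

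The third says that $g$ refunds the penalty and rules out stationary points until every coordinate is on.

\begin{lemma}\label{lem:ramp}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item The function $g$ is convex, nonnegative and $C\sqrt{m\ell}$-Lipschitz. Moreover $g(0)\le2D$ and $\widetilde F(0)-\inf\widetilde F\le4\eta D$.
\item If $\min_iu_i<2$, there is $q\ge0$, supported on $\{i:u_i\le H\}$, with $\|q\|\le C\sqrt{m\ell}$ and $\widetilde F'(u;q)\le-\eta m$.
\item If $\min_iu_i\ge2$, and $q_i\ge0$ whenever $u_i\le H$, then $\widetilde F'(u;q)\le0$.
\end{enumerate}
\end{lemma}

All results of this section are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

For a convex Lipschitz loss with the SCAD penalty, started at the origin, we determined the dimension-free subgradient complexity up to logarithms in the range of Assumption~\ref{asp:range}. The $\eps^{-4}$ rate is optimal at coarse accuracy. At finer accuracy it gives way to $\eps^{-3}$, and to $\eps^{-2}$ once a lower bound on the loss becomes binding. We have not determined the logarithmic factors, or the complexity for $\Delta>L^2$ and for accuracies exponentially small in $\sqrt\Delta/\kappa$. It also remains open whether a method with inexpensive iterations can attain these query counts.

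\appendix

\section{Auxiliary Facts}

We use Gr\"unbaum's inequality in its log-concave form.

\begin{lemma}[{\citealp[Lemma 5.12]{lovasz2007}}]\label{lem:grunbaum}
A probability measure on $\R^d$ with a log-concave density gives mass at least $1/e$ to every closed halfspace that contains its centroid.
\end{lemma}

We also use three standard facts. First, for probability measures $\mu,\nu$ and an event $\cP$, the data processing inequality gives
\begin{align}\label{eq:kl}
\mathrm{KL}(\mu\,\|\,\nu)\ge\mu(\cP)\log\frac1{\nu(\cP)}-\log2.
\end{align}
Second, by Hoeffding's inequality, $n$ fair coins show at most $n/4$ heads with probability at most $e^{-n/8}$. Third, the optimality condition for $\hat x$ in Definition~\ref{def:stat} gives
\begin{align}\label{eq:opt}
F'(\hat x;e)\ge\frac1\lambda\langle x-\hat x,e\rangle\ge-\sqrt{S(x)}\,\|e\|\qquad\text{for every }e.
\end{align}

\section{Proof of Results in Section \ref{sec:upper}}\label{app:upper}

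\subsection{Proof of Lemma \ref{lem:inner}}

\begin{proof}
The value $\gamma$ starts at $\kappa_0R/4\ge\delta/4$ and is halved after each round. Hence there are at most $C\ell_1$ rounds, and $\gamma\ge\delta/4$ in all of them. Since $\|\nabla h\|\le L$, a round adds at most $4L^2/\kappa_0^2$ indices to $\cA$. Thus $|\cA|\le|\cA_0|+C\ell_1L^2/\kappa_0^2$ throughout, which gives the query bound. It also gives $\log(2n)\le C\ell_1+\log C_1$.

Fix a round and let $U:=\min_j\Phi(y_j)$. We claim that
\begin{align}\label{eq:certificate}
\max_jh_j(y)+\psi(y)\ge U-\gamma\qquad\text{for all }y\in Y.
\end{align}
Since $h_j$ is $L$-Lipschitz and $h_j(y_j)=f(y_j)$,
\[
(h_j+\Psi)(z_j)\ge f(y_j)-L\|z_j-y_j\|+\psi(y_j)+L\|z_j-y_j\|\ge U.
\]
Suppose that $y\in Y$ violates \eqref{eq:certificate}. Since $\Psi\le\psi$, the subgradient inequality yields $\langle v_j,y-z_j\rangle<-\gamma$ for every $j$. In particular no $v_j$ vanishes, so Lemma~\ref{lem:grunbaum} gives $\nu(\cP_n)\le(1-1/e)^n\le e^{-n/e}$.

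Let $\mu$ be the Gaussian measure with mean $y$ and covariance $\sigma^2I$. Since $\|v_j\|\le2L$, each cut removes $\mu$-mass at most $\exp(-\gamma^2/(8L^2\sigma^2))=1/(2n)$. Hence $\mu(\cP_n)\ge1/2$. By \eqref{eq:kl} and the formula for the divergence between Gaussians,
\begin{align*}
\frac n{2e}-\log2\le\mathrm{KL}(\mu\,\|\,\nu)
&\le\frac12+\frac{M^2}{2\sigma^2}+|\cA|\log\Big(1+\frac R\sigma\Big)\\
&\le\frac12+\frac{64L^2}{\kappa_0^2}\log(2n)+|\cA|\log\Big(1+\frac{4LR\sqrt{8\log(2n)}}{\delta}\Big).
\end{align*}
The last expression is at most $C(|\cA|+L^2/\kappa_0^2)(\ell_1+\log C_1)$. For large $C_1$ this contradicts \eqref{eq:n}, which proves \eqref{eq:certificate}.

By the minimax theorem, the function $h$ chosen in step (2) satisfies $h+\psi\ge U-\gamma$ on the compact convex set $Y$. We now show by induction that $y^*\in Y$ in every round. This holds initially, because $x^\circ$ is supported on $\cA_0$.

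Suppose that $y^*\in Y$, and let $\cA'$ be the enlarged working set. The point $y^*_{\cA'}$ also lies in $Y$. Off $\cA'$, the slopes of $h$ are at most $\kappa_0/2$ in absolute value. Therefore \eqref{eq:sharp} and $h\le f$ give
\[
U-\gamma\le(h+\psi)(y^*_{\cA'})\le\Phi(y^*)-\frac{\kappa_0}2\|y^*_{(\cA')^c}\|_1.
\]
Since $U\ge\Phi(y^*)$, we obtain $\|y^*_{(\cA')^c}\|\le2\gamma/\kappa_0=M/2$, which completes the induction. The same inequality gives $U\le\Phi(y^*)+\gamma$, and $\gamma\le\delta$ in the last round.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
An iteration that does not stop satisfies
\[
F(x^k)-F(x^{k+1})>\delta+2\rho\|x^{k+1}-x^k\|^2\ge\frac\eps2\|x^{k+1}-x^k\|.
\]
Hence there are at most $1+\Delta/\delta\le C\Delta/\eps^2$ iterations. Every proximal center $x^k$ satisfies $F(x^k)\le F(0)$ and $\|x^k\|\le2\Delta/\eps$. Consequently,
\begin{align}\label{eq:rbound}
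r(x^k)\le f(0)-f(x^k)\le\min\{\Lambda,\,2L\Delta/\eps\}\le2B.
\end{align}

We check the hypotheses of Lemma~\ref{lem:inner}. Each $\psi_i(t)=p(t)+2\rho(t-x_i^k)^2$ is $3\rho$-strongly convex, and its one-sided derivatives at zero are $\pm\kappa-4\rho x_i^k$. For $i\notin\cA_0$ we have $4\rho|x_i^k|\le\kappa/2$, because $\rho<1$. This gives the second part of \eqref{eq:sharp}.

For the same indices, $(x_i^k)^2\le\kappa|x_i^k|=p(x_i^k)$, so $\|x^k-x^\circ\|^2\le2B$ by \eqref{eq:rbound}. The minimizer of $\Phi_k$ is $\hat x^k$, and $2\rho\|\hat x^k-x^k\|^2\le\Delta\le L^2$. This gives the first part of \eqref{eq:sharp}. Finally, $\kappa_0\le L$ and $\delta\le\kappa_0R$, because $\eps\le\kappa\le L$.

Since $p(\kappa/8)=\kappa^2/8$, inequality \eqref{eq:rbound} gives $|\cA_0|\le16B/\kappa^2$. Since $B\le L^3/\eps$, we have $\ell_1\le C\ell$. Each iteration therefore uses at most $C\ell^3(L^2+B)/\kappa^2$ queries.

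At termination, $\Phi_k(x^k)-\Phi_k(\hat x^k)\le2\delta$. Strong convexity gives $\frac{3\rho}2\|x^k-\hat x^k\|^2\le2\delta$, and so $S(x^k)\le64\rho\delta/3\le\eps^2$.
\end{proof}

\section{Proof of Results in Section \ref{sec:lower}}\label{app:lower}

Put $E:=\sum_RE_R$ and $\Omega_v:=\sum_{u\succeq v}W_u$. We can rewrite \eqref{eq:piece} as
\begin{align}\label{eq:piece2}
G_v=E+\beta_v-\tau_v-\Omega_v,\qquad \beta_v:=|\xi_{R(v)}-\bar\xi_v|_{R(v)}-E_{R(v)}-b_v.
\end{align}
With $R=R(v)$, the triangle inequality gives $\min\{|\xi_R-\bar\xi_v|_R,\,A_R\}\le\beta_v+b_v\le3A_R$. Hence
\begin{align}\label{eq:beta}
-6\cdot4^{k_v}\le\beta_v\le0\quad\text{for nodes},\qquad -8\le\beta_v\le16\quad\text{for gates}.
\end{align}
For a gate, moreover, $\beta_v=-8$ if $z=\bar\xi_v$, and $\beta_v\ge0$ if $|z-\bar\xi_v|_R\ge8$.

\subsection{Proof of Lemma \ref{lem:chain}}

\begin{proof}
(a) By \eqref{eq:piece2} and \eqref{eq:beta}, $G\ge G_o\ge-6T-T-64T$. At the origin, $E=0$ and all $\beta_v\le0$, so $G(0)\le0$. Each $G_v$ is a sum of functions of single registers. The function of a register of level $k$ is $17\cdot2^k$-Lipschitz, and the function of $z$ is $\sqrt{N_0}$-Lipschitz for $\|\cdot\|_\infty$. Summing squares over the registers of $y$ gives the Lipschitz bound.

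(b) Each $G_v$ depends on $z$ through a nondecreasing function of $\|z-z_0\|_\infty$, where $z_0$ is zero or a gate center. In both cases $\|z_0\|_\infty\le8/\sqrt{N_0}$, so a small step along $e$ does not increase this distance.

(c) Let $t:=E-G$, evaluated at $\xi$. Call a vertex $u$ \emph{current} if
\[
t-495\cdot4^{k_u}<\tau_u\le t+17\cdot4^{k_u}.
\]
Deadlines of vertices that share a register differ by multiples of $512\cdot4^{k_u}$. Thus each register has at most one current vertex.

If $R$ has a current vertex $u$ and $\xi_R\ne\bar\xi_u$, let $e_R$ be the positive multiple of $\bar\xi_u-\xi_R$ with $\|e_R\|=1$ for a node and $|e_R|_R=1$ for a gate. Otherwise let $e_R=0$. Every block has Euclidean norm at most one, so $\|e\|^2\le512(K+1)+1\le1024K$.

It suffices to show that $G_v'(\xi;e)\le-1/8$ for each $v$ with $G_v(\xi)=G(\xi)$. Fix such a vertex $v$.

\emph{Step 1: no vertex $u'\succeq v$ is at its center.} For the root this is the hypothesis. Otherwise let $u$ be the parent of $u'$, and suppose that $\xi_{R(u')}=\bar\xi_{u'}$. If $u'$ is a gate, then $u'=v$ and $G_v-G_u\le-8+6+1<0$. If $u'$ is a node, then $k_u\ge1$ and $\Omega_v-\Omega_u\ge W_{u'}=16\cdot4^{k_u}$. In that case \eqref{eq:deadline} and \eqref{eq:beta} give
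\[
G_v-G_u\le16+6\cdot4^{k_u}+4^{k_u}-16\cdot4^{k_u}<0.
\]
Both cases contradict the maximality of $G_v$.

\emph{Step 2: derivatives of the terms in \eqref{eq:piece}.} Each $E_R$ is convex, nonnegative, and zero at all centers in $R$. Its derivative along $e$ is therefore nonpositive.

Maximality of $G_v$ means that $t=\tau_v-\beta_v+\Omega_v$, so $\tau_v\le t+16$. By \eqref{eq:deadline}, every $u\succeq v$ has $\tau_u\le t+17\cdot4^{k_u}$. Thus $u$ is either current or \emph{stale}, meaning that $\tau_u\le t-495\cdot4^{k_u}$. If $u$ is current, Step 1 shows that $-W_u$ has derivative $-2\sqrt{W_u}$. If $u$ is stale, the derivative of $-W_u$ is at most $16\cdot2^{k_u}$.

\emph{Step 3: summation.} If no $u\succeq v$ is stale, then $v$ is current. The first term of \eqref{eq:piece} then has derivative at most $-1/8$, and no other term increases.

Otherwise let $k\ge k_v$ be the highest level of a stale $u\succeq v$. Then
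\[
\Omega_v=t-\tau_v+\beta_v\ge(495-8)\,4^k.
\]
There is at most one node $u\succeq v$ on each level, so the stale wells sum to at most $64\cdot\frac43\cdot4^k\le86\cdot4^k$. The current wells therefore sum to at least $400\cdot4^k$, and they contribute at most $-40\cdot2^k$ to the derivative. The stale wells contribute at most $32\cdot2^k$, and the first term of \eqref{eq:piece} at most $2^k$. The total is at most $-7\cdot2^k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hide}}

\begin{proof}
Fix the random seed. Divide the points into $T/512$ consecutive phases of $\lfloor N_0/4\rfloor$ points each. Consider an auxiliary run in which the replies of phase $j$ are computed after deleting every branch $G_v$ and every well $W_v$ with $\tau_v\ge512j$. Let $v_j$ be the gate with deadline $512j-1$.

In phase $j$, call a coordinate $i$ a \emph{mismatch} if $(\sigma_{v_j})_i\ne\operatorname{sgn}z_i$, where $\operatorname{sgn}0=1$. Call a point of phase $j$ \emph{safe} if it has a mismatch and all deleted wells vanish there.

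At a safe point, $\beta_{v_j}\ge0$. Also $\Omega_{v_j}=0$, since all ancestors of $v_j$ have deadline at least $512j$. Thus $G_{v_j}\ge E-512j+1$. By \eqref{eq:beta}, every deleted branch is at most $E-512j$; for a later gate, this uses that its deadline is at least $512j+511$. The deleted wells also have zero gradient at the point. The auxiliary reply therefore equals the true reply.

If all auxiliary points are safe, the two runs coincide by induction. Since $\tau_o=T$, the well $W_o$ is deleted in every phase, so it then vanishes at every point. It remains to bound the probability that some auxiliary point is unsafe.

\emph{Wells.} A point of phase $j$ is independent of $\sigma_u$ for every node $u$ with $\tau_u\ge512j$. If $W_u>0$, then $\|\xi_{R(u)}-\bar\xi_u\|<\|\bar\xi_u\|/2$. This forces the signs of $\xi_{R(u)}$ and $\sigma_u$ to differ in fewer than $N/4$ coordinates, which has probability at most $e^{-N/8}$. There are at most $2T$ nodes, so the total probability is at most $2Tn_*e^{-N/8}$.

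\emph{Gates.} Fix $j$ and condition on all signs other than $\sigma_{v_j}$. The earlier phases do not depend on $\sigma_{v_j}$. For each point of phase $j$, inspect the signs in the order used to define the reply, and stop at the first mismatch $i$. There
\[
|z_i-(\bar\xi_{v_j})_i|=|z_i|+8/\sqrt{N_0},
\]
and no later coordinate gives a larger value. Hence the reply depends only on the inspected signs.

Each sign is therefore a mismatch at its first inspection with conditional probability $1/2$. Inspect any remaining signs at the end of the phase, comparing them with $+1$. We obtain $N_0$ independent fair coins. Each point uncovers at most one mismatch. If some point has none, then all signs were inspected during the phase, and at most $N_0/4$ of the coins were mismatches. This has probability at most $e^{-N_0/8}$.

Since $T,N_0\le e^{2\ell}$, the overall probability is at most $2e^{6\ell-N/8}+e^{2\ell-N_0/8}$. By \eqref{eq:sizes} this is less than $1/2$.
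\end{proof}

\subsection{Proof of Lemma \ref{lem:ramp}}

\begin{proof}
Every term of \eqref{eq:g} is convex and nonincreasing in each coordinate. In Steps 1--4 we fix $u\ge0$. A configuration is \emph{optimal} if it maximizes $V_{Q,J}(u)$, and it \emph{uses} the indices in $Q\cup J$.

\emph{Step 1: insertion.} Adding indices to $J$ moves its old members to later slots, which does not decrease their terms. The $k$th smallest new index lands in a slot numbered at least $k$. Since $\sum_{k\le n}w_k\le2\sqrt{2mn}$, adding $n$ unused indices with $u_i\le t$ changes the value by at least
\begin{align}\label{eq:insert}
\varphi_0n-2t\sqrt{2mn}.
\end{align}

We claim that any unused index $i$ can be brought in with a gain of at least $\varphi(u_i)$, without bringing in any other unused index. If $|Q|<m_0$, add $i$ to $Q$. If $|Q|=m_0$, first make room at no loss, in one of three ways.
\begin{itemize}
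\item If some $j\in Q$ has $u_j\ge2$, delete it. Its term is zero.
\item If some $j\in Q$ has $u_j\le1/a$, move it to $J$. Its new term is at least $\varphi_0-u_j=\varphi(u_j)$.
\item Otherwise every $j\in Q$ has $u_j<2$ and $\varphi(u_j)\le\varphi_0-1/a$. Move all of $Q$ to $J$. By \eqref{eq:insert}, the value changes by at least $m_0/a-4\sqrt{2mm_0}\ge0$.
\end{itemize}
This proves the claim. It has two consequences:
\begin{align}\label{eq:uses}
\max_{Q,J}V_{Q,J}(u)\ge\sum_i\varphi(u_i),\qquad\text{and every optimal configuration uses all $i$ with }u_i<2.
\end{align}

\emph{Step 2: deletion.} Consider an optimal configuration with $J=\{i_1<\dots<i_n\}$. Deleting $i_k$ cannot increase its value. Since $\varphi_0\le1$, this gives
\begin{align}\label{eq:delete}
w_ku_{i_k}\le1+\Gamma_k,\qquad \Gamma_k:=\sum_{k<l\le n}(w_{l-1}-w_l)\,u_{i_l}.
\end{align}
Apply \eqref{eq:delete} to a slot with the largest entry $X=u_{i_k}$. It yields $w_kX\le1+(w_k-w_n)X$, and hence
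\begin{align}\label{eq:height}
u_i\le1/w_n\le H\qquad\text{for all }i\in J.
\end{align}

\emph{Step 3: blocked configurations.} Call slot $l$ of an optimal configuration \emph{good} if $u_{i_l}\ge2$ and $w_lu_{i_l}\le4$. Call the configuration \emph{blocked} if at least $m$ of its first $2m$ slots hold indices with $u_i\ge2$. We claim that a blocked configuration satisfies
\begin{align}\label{eq:good}
\sum_{l\text{ good}}w_l^2\ge\frac m2.
\end{align}
The sequence $\Gamma_k$ is nonincreasing. If $\Gamma_1\le3$, those $m$ slots are good by \eqref{eq:delete}, and they have weight one.

Otherwise let $k$ be the largest index with $\Gamma_k>3$. By \eqref{eq:delete}, every slot $l>k$ has $w_lu_{i_l}\le4$. The slots with $u_{i_l}<2$ contribute at most $2$ to $\Gamma_k$, by telescoping. So the good slots contribute more than $1$. Now $w_{l-1}=w_l$ for $l\le2m$, while $w_{l-1}-w_l\le w_l/l$ and $w_l^2=2m/l$ for $l>2m$. A good slot therefore contributes at most $2w_l^2/m$, and \eqref{eq:good} follows.

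\emph{Step 4: one direction for all blocked configurations.} Let $\zeta_i$ be the largest weight of a good slot occupied by $i$ in any optimal configuration. Put $\zeta_i=0$ if there is none. By \eqref{eq:height}, $\zeta$ is supported on $\{i:2\le u_i\le H\}$. We claim that $\|\zeta\|^2\le Cm\ell$.

Fix $w\in(0,1]$, and suppose that $Z:=\{i:\zeta_i\ge w\}$ is nonempty. Every $i\in Z$ has $u_i\le4/w$. Take an optimal configuration in which the largest index of $Z$ occupies a slot $l$ with $w_l\ge w$. Then $|Z\cap J|\le l\le2m/w^2$, and $|Z\cap Q|\le m_0$. If $n'$ indices of $Z$ are unused, then \eqref{eq:insert} and optimality give $n'/2\le(8/w)\sqrt{2mn'}$, that is, $n'\le512m/w^2$. Thus $|Z|\le Cm/w^2$.

The nonzero entries of $\zeta$ lie in $[1/H,1]$. By \eqref{eq:sizes}, this interval meets at most $C\ell$ dyadic scales. Each scale contributes at most $Cm$ to $\|\zeta\|^2$, which proves the claim.

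\medskip
\emph{Proof of (a).} The empty configuration shows that $g\ge0$. Each $V_{Q,J}$ has Lipschitz constant at most $(m_0+\sum_{k\le D}w_k^2)^{1/2}\le C\sqrt{m\ell}$, and the other two terms of $g$ are $\sqrt m$-Lipschitz. Since $\varphi_0=\tilde p(1)+2\eta$,
\[
\widetilde F(0)=g(0)=D\varphi_0+2\eta\sqrt{mD}\le D\tilde p(1)+4\eta D\le2D.
\]
For any $u$, monotonicity of $g$ and \eqref{eq:uses} give
\[
\widetilde F(u)\ge\widetilde F(u_+)\ge\sum_i(\varphi+\tilde p)\big((u_i)_+\big)\ge D\tilde p(1).
\]

\emph{Proof of (b).} If $u$ has a negative coordinate, take $q=\sqrt m\,u_-/\|u_-\|$. The last term of $g$ has derivative $-m$, and no other term of $\widetilde F$ increases.

Now let $u\ge0$, and let $I_0:=\{i:u_i<2\}$, which is nonempty. If $|I_0|\ge m$, let $I$ consist of the $m$ smallest indices of $I_0$, and let $b$ be the indicator vector of $I$. Otherwise let $I=I_0$, and let $b$ be the positive multiple of $(2\cdot\one-u)_+$ with norm $\sqrt m$. In both cases $\|b\|=\sqrt m$ and $\|b\|_1\le m$.

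Take $q:=b+4\zeta$. By Step 4 it has the required support and norm. Since $\tilde p$ is constant on $[1,\infty)$, the derivative of $\sum_i\tilde p(u_i)$ along $q$ is $\sum_{i\in I}\tilde p'(u_i)b_i\le m$, where $\tilde p'$ is the right derivative. We bound the derivative of $V_{Q,J}+\sum_i\tilde p(u_i)$ for each optimal configuration.

If the configuration is blocked, then \eqref{eq:good} gives $V_{Q,J}'(u;q)\le-4\sum_{l\text{ good}}w_l^2\le-2m$. The derivative of the sum is at most $-m$.

If it is not blocked, then every $i\in I$ lies in $Q$ or in one of the first $2m$ slots. Indeed, $i$ is used by \eqref{eq:uses}. If it occupied a later slot, the first $2m$ slots would hold smaller indices. Fewer than $m$ of these belong to $I_0$, so the configuration would be blocked. The partial derivative of $V_{Q,J}$ in $u_i$ is therefore either $-\tilde p'(u_i)-\eta$ or $-1$, and $-1\le-\tilde p'(u_i)-\eta$. The derivative of the sum is at most $-\eta\|b\|_1$.

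If $|I_0|\ge m$, then $\|b\|_1=m$ and the proof is complete. Otherwise the middle term of $g$ has derivative $-\eta m$ along $q$, which again gives $\widetilde F'(u;q)\le-\eta m$.

\emph{Proof of (c).} The sum $\sum_i\tilde p(u_i)$ is constant near $u$. By \eqref{eq:height}, a coordinate with $u_i>H\ge2$ lies in no optimal set $J$. Near $u$, it affects neither $\varphi(u_i)$ nor the last two terms of $g$. The remaining coordinates do not decrease along $q$, so $g'(u;q)\le0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
In this proof the constants $C$ do not depend on $\varsigma$. From \eqref{eq:params} and \eqref{eq:sizes},
\begin{align}
\theta^2T&\le C\varsigma\kappa^2N,& \kappa^2KN&\le C\varsigma\Delta,& \theta^2N_0&\le C\varsigma L^2,\nonumber\\
\kappa^2m\ell&\le\varsigma L^2,& \kappa^2\eta D&\le\varsigma\Delta,& \theta\kappa H\sqrt{N_0}&\le\frac{2\theta\kappa D}{\sqrt m}\le C\varsigma\Delta.\label{eq:budget}
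\end{align}
By the first inequality, for small $\varsigma$ every scaled node center $\theta\bar\xi_v$ lies in the cube
\[
\mathcal C:=\{y\in\R^N:\|y\|_\infty\le\kappa/(2\rho)\}.
\]
Let $R_0:=3\kappa\sqrt N/\rho$. Points of $\mathcal C$ have norm at most $R_0/6$.

\emph{Step 1: $f$ is convex and $L$-Lipschitz.} For $b>0$, the function $t\mapsto t^2-(b-t)_+^2$ is convex and nondecreasing on $[0,\infty)$. Hence $\|y\|^2-(b-\|y-\bar y\|)_+^2$ is convex for every $\bar y$.

Each branch $G_v$ contains at most one well in each register. After scaling, the well of a node $v'$ contributes
\[
-\frac\rho2\big(2^{k_{v'}+3}\theta-\|y_R-\theta\bar\xi_{v'}\|\big)_+^2,
\]
which is supported in the ball of radius $R_0/4$. Its sum with $\chi(\|y_R\|)$ is convex on the open ball of radius $R_0$, and it equals $\chi(\|y_R\|)$ off that support. The sum is thus locally convex, and hence convex. All other terms are convex, so $f$ is a maximum of convex functions. By Lemmas~\ref{lem:chain}(a) and \ref{lem:ramp}(a) and by \eqref{eq:budget}, its Lipschitz constant is at most
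\[
C\big(\theta\sqrt T+\theta\sqrt{N_0}+\kappa\sqrt{KN}+\kappa\sqrt{m\ell}\big)\le C\sqrt\varsigma\,L\le L.
\]

To obtain an oracle for $f$, scale the reply of $G$ and add the values and least-norm subgradients of the other two terms of \eqref{eq:f}. The resulting vector is a subgradient of a maximizing convex branch, and hence of $f$. This oracle depends on the signs only through the reply of $G$.

\emph{Step 2: the objective.} Adding the penalty gives
\begin{align}\label{eq:F}
F(x)=\frac{\rho\theta^2}2\,G\Big(\frac y\theta,\frac z\theta\Big)+\sum_R\Pi(y_R)+\frac{a\kappa^2}{1-\eta}\,\widetilde F(u),
\end{align}
where, for $y\in\R^N$,
\[
\Pi(y):=\chi(\|y\|)+\sum_{i=1}^N\Big(p\big(\tfrac{(a+1)\kappa}2+y_i\big)-\frac\kappa2y_i\Big).
\]
We claim that
\begin{align}\label{eq:Pi}
\Pi'(y;\bar y-y)\le0\qquad\text{for all }y\in\R^N\text{ and }\bar y\in\mathcal C.
\end{align}
On the ball of radius $R_0$, the function $\Pi$ is convex, because $p(t)+\rho t^2/2$ is convex. On $\mathcal C$ it is constant, because the arguments of $p$ then lie in $[\kappa,a\kappa]$ and $p'((a+1)\kappa/2)=\kappa/2$. The points of $\mathcal C$ therefore minimize $\Pi$ on the ball, which proves \eqref{eq:Pi} for $\|y\|<R_0$. For $\|y\|\ge R_0\ge6\|\bar y\|$,
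\[
\Pi'(y;\bar y-y)\le-3\kappa\sqrt N\,(\|y\|-\|\bar y\|)+\tfrac32\kappa\sqrt N\,(\|y\|+\|\bar y\|)\le0.
\]
In particular, $\Pi\ge\Pi(0)$ everywhere.

\emph{Step 3: the two gaps.} At $x=0$ we have $u=0$, $\|y_R\|\le C\kappa\sqrt N$ for each register of $y$, and $\|z\|_\infty=2a\kappa H+8\theta/\sqrt{N_0}$. By Lemma~\ref{lem:chain}(a) and \eqref{eq:budget}, the first term of \eqref{eq:F} at $x=0$ exceeds its infimum by at most
\[
C\big(\theta^2T+\theta\sqrt T\,\kappa\sqrt{KN}+\theta\kappa H\sqrt{N_0}\big)\le C\varsigma\Delta.
\]
The second term exceeds its infimum by at most $C\kappa^2KN$. By Lemma~\ref{lem:ramp}(a), the third does so by at most $C\kappa^2\eta D$. Thus $F(0)-\inf F\le C\varsigma\Delta\le\Delta$.

For $f$ itself, each summand of the second term of \eqref{eq:f} is at least $-\kappa^2N/(8\rho)$ everywhere and at most $C\kappa^2N$ at $x=0$. Also $g\ge0$ and $g(0)\le2D$. Hence
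\[
f(0)-\inf f\le C\varsigma\Delta+C\kappa^2D\le C\varsigma\Lambda\le\Lambda.
\]
So Assumption~\ref{asp:class} holds for every choice of signs.

\emph{Step 4: descent.} We show that every $x$ with $y_{R(o)}\ne\theta\bar\xi_o$ has a direction $e\ne0$ with
\begin{align}\label{eq:descent}
F'(x;e)\le-4\eps\|e\|.
\end{align}

Suppose first that $\min_iu_i<2$. Keep $x'$ fixed and move $x''$ along $a\kappa q$, with $q$ from Lemma~\ref{lem:ramp}(b). This raises only coordinates with $x_i''\le a\kappa H$. Those among the first $N_0$ have $z_i/\theta<-8/\sqrt{N_0}$, so the first term of \eqref{eq:F} does not increase, by Lemma~\ref{lem:chain}(b). The rate of decrease per unit length is therefore at least
\[
\frac{\kappa\eta m}{C\sqrt{m\ell}}\ge\frac{\eps}{C\sqrt\varsigma}\ge4\eps.
\]

Suppose next that $\min_iu_i\ge2$. Take the direction $e$ of Lemma~\ref{lem:chain}(c) at $(y/\theta,z/\theta)$, extended by zero to the other coordinates of $x''$. The second term of \eqref{eq:F} does not increase, by \eqref{eq:Pi}. Every coordinate of $x''$ that moves is heading toward a value of at least $2a\kappa H$. So Lemma~\ref{lem:ramp}(c) applies, and the third term does not increase either. The first term has derivative at most $-\rho\theta/16=-128\eps\sqrt K\le-4\eps\|e\|$. This proves \eqref{eq:descent}.

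\emph{Step 5: conclusion.} Suppose that $S(x)<16\eps^2$. By \eqref{eq:opt} and \eqref{eq:descent}, the root register of $\hat x$ equals $\theta\bar\xi_o$. Since $\|x-\hat x\|<4\lambda\eps<\theta$, the point $x$ satisfies $W_o(y/\theta,z/\theta)>0$.

Consider an algorithm that makes fewer than $n_*$ queries, and count its output as one more point. By Lemma~\ref{lem:hide}, the output has $S(x)\ge16\eps^2$ with probability at least $1/2$ over the signs and the seed. Hence some fixed choice of signs gives $\E[S(x)]\ge8\eps^2$.

Finally, with $\varsigma$ now fixed, \eqref{eq:params} gives $T\ge c\Delta/(\eps^2\ell^2)$ and $N_0\ge cs/\ell$. Therefore $n_*-1\ge c\,\ell^{-3}s\Delta/\eps^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, Assumption~\ref{asp:range} implies $B\ge L^2$, $\kappa\le L$ and $\eps^2\le\Delta$. If $s=B/\kappa^2\le L^2/\eps^2$, then also $\eps\le\kappa$, and Theorem~\ref{thm:upper} applies.

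Otherwise $s=L^2/\eps^2$, and we use Theorem 3.1(a) of \citet{jiang2026}. Take the Euclidean distance generating function and the linearizations of $f$ as models, with accuracy and weak convexity constants both equal to $\rho$ and $L_f=\sqrt2L$. For $0<t\le1/(2\rho)$, that theorem states that a uniformly chosen iterate of $n$ proximal subgradient steps of size $t/\sqrt n$ satisfies
\[
\E[S(x)]\le\frac2{t\sqrt n}\Big(\Delta+\frac{8\rho t\Delta}{\sqrt n}+32\rho L^2t^2\Big).
\]
The choice $t=\sqrt\Delta/(2\rho L)$ is admissible because $\Delta\le L^2$. It bounds the right-hand side by $CL\sqrt{\Delta/n}$. Hence $n=\lceil CL^2\Delta/\eps^4\rceil$ queries suffice.
\end{proof}

\end{document}
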